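# The M-estimator Hidden in ADMM for Maximum Consensus: A $\pi^2/12$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Every point is a local optimum of the maximum consensus objective, so stationarity cannot explain why the ADMM algorithm of Le et al. gains inliers. This paper asks what that algorithm optimizes. For closed convex inlier sets, we show that while the estimate moves slowly, the multipliers run through sawtooth cycles whose average is the gradient of a continuous robust loss. Now take $N$ independent measurements from a regular distribution, a bounded region of fixed dimension, and a penalty $1\ll\rho\ll N^2/\log^2N$. We prove that, with high probability, the estimate follows the gradient flow of the expected outlier fraction **multiplied by $\pi^2/12$**. A smooth regularizer keeps its full weight, so with one present ADMM solves a wrongly weighted problem. Without one, a tuned penalty and a start in the basin of a nondegenerate maximizer give accuracy $O(N^{-1/3}\log N)$. If that maximizer is the unique best in the region, the consensus is within $O(N^{1/3}\log^2N)$ of the regional optimum. When the noise density is bounded below, all this happens although fixed-penalty ADMM does not converge.

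## 1 Introduction

Maximum consensus fitting seeks the model that agrees with the most measurements. Exact solutions are expensive, so a rough estimate is usually computed first and then refined. Le et al. [1] proposed a refinement algorithm, AMES, which regards the outlier count as an M-estimator with a 0–1 loss and applies the alternating direction method of multipliers (ADMM) [2] to it. They report gains in consensus, and they state that the iterates converge to a stationary point when the penalty $\rho$ is large.

Stationarity cannot account for the gains. When the inlier sets are closed, a small enough move never adds an inlier, so every point is a local minimizer (see also [3]). Yet the algorithm moves, and in a useful direction. Which function is it optimizing?

**Contributions** Let $r\approx\rho^{-1/2}$. We show that, while the estimate moves slowly, a measurement whose inlier set lies at distance $s$ acts on average through the loss

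$$\Psi_r(s)=\frac14\sum_{k=1}^\infty\min\{s,\,r/k\}^2 \tag{1}$$

(Theorem 1). This loss saturates at $\pi^2r^2/24$. A faithful smoothing of the 0–1 loss in the same units, its Moreau envelope $\frac12\min\{s,r\}^2$, saturates at $r^2/2$. The ratio is $\pi^2/12$.

For independent measurements satisfying Assumption 1 below, and for iterates in a fixed bounded region, we obtain the following with high probability.

- For $1\ll\rho\ll N^2/\log^2N$, ADMM with a smooth regularizer $h$ performs approximate gradient descent on $h+\frac{\pi^2}{12}(1-p)$, where $p$ is the inlier probability (Theorem 2). A slowly growing geometric penalty gives this flow stopped at an explicit time (Corollary 1).
- From the basin of a nondegenerate optimum, a tuned penalty gives the cube-root rate up to a logarithm, at all late iterations (Theorem 3).
- If the density is also bounded below, ADMM with a fixed penalty in this range does not converge. For $\rho\gg N^2$, $h=0$ and a data-independent start, it converges but leaves the consensus set unchanged (Theorem 4).

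**Related work** Other deterministic refinement methods [3, 4, 5] have guarantees of convergence or monotonicity. To our knowledge, none bounds the distance to the maximum consensus.

The standard theory of nonconvex ADMM needs a smooth block [6, 7, 8]. Lin et al. [9] recently removed this need for Lipschitz, prox-regular terms under a subtransversality condition. Atenas and Solodov [10] treat locally Lipschitz, Clarke regular terms by viewing splitting methods with vanishing steps as subgradient schemes for the true objective. Neither result allows a finite jump, and we show that across jumps the objective being descended is a different one. For the 0–1 loss, Wang et al. [11] characterize the limit of an ADMM sequence assuming that it converges. Theorem 4 shows that the corresponding assumption fails for AMES throughout the range studied here. Gradient-flow limits of ADMM are known for smooth problems [12].

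We borrow the separation of fast and slow variables from averaging theory [13]. Reading a gradient from samples near a boundary is an idea related to mean shift [14]. The rate $N^{-1/3}$ is characteristic of exact maximizers of counting criteria [15], and deliberate smoothing can improve on it under stronger assumptions [16]. Our point is that unmodified ADMM attains it up to a logarithm.

## 2 Preliminaries

### 2.1 Maximum consensus

Measurement $i$ defines a closed convex inlier set $C_i\subseteq\mathbb R^d$. Let $\Phi_i$ be $0$ on $C_i$ and $1$ elsewhere. We consider

$$\min_\theta\ \sum_{i=1}^N\Phi_i(\theta)+Nh(\theta), \tag{2}$$

where $\nabla h$ is globally Lipschitz. Maximum consensus is the case $h=0$.

For a closed convex set $C$ with projection $P_C$, put

$$G_C(x)=x-P_C(x),\qquad s_C(x)=\operatorname{dist}(x,C)-\operatorname{dist}(x,\mathbb R^d\setminus C).$$

Both maps are 1-Lipschitz. An empty set has $s_C=+\infty$ and exerts no force in what follows. We write $s_i$ for $s_{C_i}$.

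### 2.2 ADMM update

AMES has a fixed parameter $\mu\ge0$. It starts from $\theta^0$ and $\lambda_i^0=0$, and iterates

$$
\begin{aligned}
\theta_i^{t+1}&\in\arg\min_v\ \Phi_i(v)-\mu\|v\|^2+\rho_t\|v-\theta^t+\lambda_i^t\|^2,\\
\theta^{t+1}&=\arg\min_v\ N\mu\|v\|^2+Nh(v)+\rho_t\sum_i\|\theta_i^{t+1}-v+\lambda_i^t\|^2,\\
\lambda_i^{t+1}&=\lambda_i^t+\theta_i^{t+1}-\theta^{t+1}.
\end{aligned}\tag{3}
$$

Ties are broken arbitrarily, and we allow any schedule with $\rho_t\le\rho_{t+1}\le\frac32\rho_t$. For $h=0$ these are updates (9)–(11) of [1]. The closed form (16) printed there has $\rho-\mu$ where the minimization gives $\rho+\mu$; we follow the minimization.

### 2.3 Data model

Fix a compact convex region $K\subset\mathbb R^d$.

**Assumption 1** *The sets $C_i$ are independent copies of a random closed convex set $C$. The function $p(x)=\Pr[x\in C]$ has a Lipschitz gradient on $K$. There are $M>0$ and $a_0\in(0,1]$ such that, for all $x\in K$ and $0<a\le a_0$:*

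- *(A1) $\Pr[s_C(x)\in I]\le M(|I|+a^2)$ for every interval $I\subseteq[-a,a]$;*
- *(A2) $\big\|\mathbb E[G_C(x)\mathbf 1\{0<s_C(x)\le a\}]+\frac{a^2}{2}\nabla p(x)\big\|\le Ma^3$.*

Section 5 verifies this for geometric residuals with a Lipschitz noise density. The outlier rate is unrestricted.

The letter $c$ denotes a constant that may change from line to line. It may depend on $d,K,h,\mu$, the data distribution, and the fixed objects of a statement, but never on $N$, $t$ or the penalty. In each statement $c_0$ is a sufficiently large constant of the same kind, and $N,\rho_0\ge c_0$ wherever constants appear.

## 3 The hidden M-estimator

### 3.1 Detailed update steps

Put

$$r_t=(\rho_t-\mu)^{-1/2},\quad \kappa_t=\frac{\mu}{\rho_t},\quad z_i^t=\frac{\theta^t-\lambda_i^t}{1-\kappa_t},\quad u_i^t=z_i^t-\theta_i^{t+1}.$$

The first update minimizes $\Phi_i(v)+\|v-z_i^t\|^2/r_t^2$. Hence $u_i^t\in H_{C_i,r_t}(z_i^t)$, where

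$$H_{C,r}(z)=\begin{cases}\{G_C(z)\}&\text{if }\operatorname{dist}(z,C)<r,\\ \{0\}&\text{if }\operatorname{dist}(z,C)>r,\end{cases}$$

and both values are allowed at distance $r$. In particular $\|u_i^t\|\le r_t$. A bar denotes an average over $i$, and $\Delta^t=\theta^{t+1}-\theta^t$.

**Lemma 1** *For any data, if $\theta^0,\dots,\theta^t\in K$, then*

$$\|z_i^t-\theta^t\|\le3r_t,\tag{4}$$

$$\|\Delta^t+\bar u^t+\tfrac12r_t^2\nabla h(\theta^t)\|\le cr_t^3,\tag{5}$$

$$\|z_i^{t+1}-u_i^t-\theta^{t+1}\|\le\|\Delta^t\|+cr_t^2.\tag{6}$$

**Proof** The definitions give $\theta_i^{t+1}+\lambda_i^t=\theta^t-u_i^t+\kappa_tz_i^t$. Substituting this into the optimality condition for $\theta^{t+1}$, and into the multiplier update, gives

$$(1+\kappa_t)\Delta^t=-\bar u^t-\frac{\nabla h(\theta^{t+1})}{2\rho_t}+\kappa_t(\bar z^t-\theta^t),\tag{7}$$

$$(1-\kappa_{t+1})(z_i^{t+1}-\theta^{t+1})=\Delta^t+u_i^t+\kappa_{t+1}\theta^{t+1}-\kappa_tz_i^t.\tag{8}$$

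Initially $\|z_i^0-\theta^0\|\le cr_0^2$, so (4) holds at $t=0$. Assume it holds at time $t$. We have $\kappa_t\le cr_t^2$ and $\|\nabla h(\theta^{t+1})\|\le c+c\|\Delta^t\|$. So (7) gives first $\|\Delta^t\|\le r_t+cr_t^2$ and then (5). Equation (8) gives (6). Finally $r_t\le1.3\,r_{t+1}$, so $\|z_i^{t+1}-\theta^{t+1}\|\le2r_t+cr_t^2\le3r_{t+1}$. ∎

### 3.2 Averaging the multiplier cycles

By (6), each measurement runs the recursion $u\leftarrow H(\theta+u)$, up to a small perturbation. Suppose $\theta$ is frozen at distance $s$ from $C$, with $r/s$ not an integer. Then $\|u\|$ takes the values $s,2s,\dots,\lfloor r/s\rfloor s,0$ and repeats. Its mean is $\frac s2\lfloor r/s\rfloor=\Psi_r'(s)$.

We therefore define

$$F_{C,r}(x)=\tfrac12\lfloor r/s_C(x)\rfloor\,G_C(x)$$

when $0<s_C(x)\le r$, and $F_{C,r}(x)=0$ otherwise. This is the gradient of $\Psi_r(\operatorname{dist}(x,C))$ unless $s_C(x)\in\{0,r,r/2,\dots\}$.

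Perturbations matter most near those exceptional distances. To measure their effect, let $R=\bigcup_{k\ge1}[r/k-2\delta,\,r/k+2\delta]$ and

$$E_{r,\delta}(s)=\mathbf 1\{|s|\le4r\}\Big(r\min\{1,\delta/|s|\}+|s|\,\mathbf 1\{s\in R\}\Big).$$

**Theorem 1** *Let $C$ be closed and convex, let $0<\delta\le r$, and let $T\ge r/\delta$ be an integer. Suppose that $\|u^0\|\le2r$ and that, for $j=1,\dots,T$,*

$$u^j\in H_{C,r_j}(x^j+u^{j-1}),\qquad\|x^j-x\|\le\delta,\qquad r-\delta\le r_j\le r.$$

*Then for every $l\le T$,*

$$\Big\|\sum_{j=1}^l\big(u^j-F_{C,r}(x)\big)\Big\|\le31\,T\,E_{r,\delta}(s_C(x)).$$

**Proof** Write $s=s_C(x)$ and $F=F_{C,r}(x)$. Each summand has norm at most $3r/2$. There are four cases.

*Case $|s|>4r$.* The point $x^j+u^{j-1}$ is within $3r$ of $x$. It is thus either in $C$ or farther than $r$ from $C$. So $u^j=F=0$.

*Case $|s|\le\min\{2\delta,4r\}$.* Here $E_{r,\delta}(s)\ge r/2$, and the trivial bound suffices.

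*Case $-4r\le s<-2\delta$.* The ball of radius $|s|/2$ about $x^j$ lies in $C$, so $\|u^j\|\le(\|u^{j-1}\|-|s|/2)_+$. At most $4r/|s|$ terms are nonzero, and $F=0$. The sum has norm at most $4r^2/|s|\le4Tr\delta/|s|$.

*Case $2\delta<s\le4r$.* Let $\nu=G_C(x)$ and $v^j=G_C(x^j+u^{j-1})$. Call step $j$ a *reset* if $u^j\ne v^j$. At a reset, $u^j=0$ and $\|v^j\|\ge r-\delta$. At any other step, $\|v^j\|\le r$.

Points on a normal ray have the same projection, so $G_C(x+k\nu)=(k+1)\nu$ for $k\ge0$. Since $G_C$ is 1-Lipschitz, induction on $k$ gives

$$\|v^{j+k}-k\nu\|\le\|u^j\|+k\delta\quad\text{if steps }j+1,\dots,j+k-1\text{ are not resets}.\tag{9}$$

Consequently, at most $3r/(s-\delta)\le6r/s$ consecutive steps are not resets. The terms up to the first reset and those after the last reset number at most $16r/s$. Together they contribute at most $24r^2/s\le24Tr\delta/s$.

The other terms form complete cycles. Each cycle starts from $u=0$ and consists of $k\ge0$ ordinary steps followed by one reset. By (9),

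$$k(s-\delta)\le r\le(k+1)(s+2\delta).\tag{10}$$

In particular $k\le2r/s$. Also by (9), the mean of $u^j$ over the cycle is within $k\delta/2\le r\delta/s$ of $k\nu/2$.

Let $k_*=\lfloor r/s\rfloor$, so that $F=k_*\nu/2$. If $s\notin R$, then (10) forces $k=k_*$. In any event, (10) gives

$$|k-k_*|\,s\le s+2(k+1)\delta\le s+12r\delta/s.$$

So the mean over each complete cycle is within $7E_{r,\delta}(s)$ of $F$. Adding the two contributions proves the bound. ∎

When $h=0$ and $\mu=0$, equation (7) reads $\theta^{t+1}=\theta^t-\bar u^t$. Theorem 1 then says that a slowly moving AMES iterate performs approximate gradient descent, with unit step, on the M-estimator $\frac1N\sum_i\Psi_r(\operatorname{dist}(\theta,C_i))$.

## 4 Dynamics on random data

Assumption 1 holds throughout this section. Define

$$V(\theta)=h(\theta)+\frac{\pi^2}{12}\big(1-p(\theta)\big).$$

### 4.1 Uniform estimates

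Fix an $N^{-3}$-net $\mathcal N\subseteq K$ with at most $cN^{3d}$ points. Multiples of $N^{-3}$ are called *grid values*.

We use Bernstein's inequality [17] in the following form. The mean of $N$ independent copies of a variable with $|X|\le B$ and $\mathbb EX^2\le v$ is within $c(\sqrt{v\log N/N}+B\log N/N)$ of $\mathbb EX$, except with probability $N^{-k}$. Here $k$ is any fixed number and $c$ depends on $k$. If $X\ge0$, the mean is then at most $2\mathbb EX+cB\log N/N$.

**Lemma 2** *With probability at least $1-1/N$, the following bounds hold for all $x\in\mathcal N$ and all grid values $r\in[1/N,a_0/5]$ and $\delta\in[r^2,r]$:*

$$\#\{i:|s_i(x)|\le5r\}\le c(Nr+\log N),\tag{11}$$

$$\frac1N\sum_iE_{r,\delta}(s_i(x))\le c\Big(r\delta\log\frac1r+\frac{r\log N}N\Big),\tag{12}$$

$$\Big\|\frac1N\sum_iF_{C_i,r}(x)+\frac{\pi^2r^2}{24}\nabla p(x)\Big\|\le c\Big(r^3+\sqrt{\frac{r^3\log N}N}+\frac{r\log N}N\Big).\tag{13}$$

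**Proof** There are at most $cN^{3d+6}$ triples $(x,r,\delta)$. By Bernstein's inequality and a union bound, it suffices to estimate moments. Write $s=s_C(x)$. For (11), condition (A1) gives $\Pr[|s|\le5r]\le cr$.

For (12), note that $0\le E_{r,\delta}\le5r$. By (A1) and $\delta\ge r^2$, any subinterval of $[-4r,4r]$ of length at most $6\delta$ has probability at most $c\delta$. Cutting $[-4r,4r]$ into pieces of length $\delta$ bounds the mean of the first term of $E_{r,\delta}$ by $c\delta\sum_{k\le4r/\delta}r/k$.

In the second term, the values $|s|\le3\delta$ contribute at most $c\delta^2$. Any other $s\in R$ lies in the $k$-th interval of $R$ for some $k<r/\delta$, and there $|s|\le3r/k$. Both terms therefore have mean at most $cr\delta\log(1/r)$.

For (13), we have $\|F_{C,r}(x)\|\le r/2$ and $\mathbb E\|F_{C,r}(x)\|^2\le cr^3$. Since $\lfloor r/s\rfloor=\sum_{k\ge1}\mathbf 1\{s\le r/k\}$ for $s>0$, condition (A2) gives

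$$\mathbb EF_{C,r}(x)=-\frac14\sum_{k\ge1}\frac{r^2}{k^2}\,\nabla p(x)+O(r^3)=-\frac{\pi^2r^2}{24}\nabla p(x)+O(r^3).\qquad∎$$

Call this event $\mathcal E$. It depends only on the data. Conclusions drawn on $\mathcal E$ therefore hold for data-dependent starting points, such as those produced by RANSAC.

On $\mathcal E$ the estimate moves slowly. By (4), $u_i^t\ne0$ implies $|s_i(\theta^t)|\le4r_t$. Apply (11) at the nearest net point, with $\max\{r_t,1/N\}$ rounded up to the grid. Together with (5), this gives

$$\|\Delta^t\|\le c\Big(r_t^2+\frac{r_t\log N}N\Big)\quad\text{whenever }\theta^0,\dots,\theta^t\in K.\tag{14}$$

### 4.2 The $\pi^2/12$ law

For a given $r$, write

$$\Lambda=\log(1/r),\qquad\zeta=\sqrt{\frac{\log N}{Nr}}.$$

**Theorem 2** *On $\mathcal E$, the following holds for every run of (3). Let $t\ge0$, $r=r_t$ and $T\ge2$. Suppose that $\zeta\le1$, $Tr\Lambda\le1/c_0$, $\rho_{t+T}\le(1+r)\rho_t$, and $\theta^0,\dots,\theta^{t+T-1}\in K$. Then*

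$$\Big\|\frac{2\rho_t}{T}\big(\theta^{t+T}-\theta^t\big)+\nabla V(\theta^t)\Big\|\le c\Big(Tr\Lambda\,\|\nabla V(\theta^t)\|+\frac\Lambda T+\zeta\Big).$$

**Proof** Round $r$ up to a grid value, and choose $x\in\mathcal N$ within $N^{-3}$ of $\theta^t$. Since $N^{-3}\le r^3$, these roundings affect only constants. All thresholds $r_{t+j}$ with $0\le j\le T$ lie in $[r-cr^2,r]$.

Let $D=\max_{l\le T}\|\theta^{t+l}-\theta^t\|$. By (14), each step in the window, and the step preceding it, has length at most $cr^2$. Thus $D\le cTr^2\le r/4$.

Set $u_i^{-1}=0$. By (6), or by the initial bound in Lemma 1 when $t+j=0$,

$$\|z_i^{t+j}-u_i^{t+j-1}-x\|\le D+cr^2\qquad(0\le j<T).$$

Also $\|u_i^{t-1}\|\le2r$. Let $\delta$ be the least grid value above $D+cr^2+r/T$, with $c$ large enough for the preceding bounds. Then $r^2\le\delta\le r$, and Theorem 1 applies to every measurement with the same $x$, $r$ and $\delta$.

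Sum (5) over the first $l\le T$ steps. Within the window, $r_{t+j}^2\nabla h(\theta^{t+j})=r^2\nabla h(\theta^t)+O(r^3)$. Theorem 1, (12) and (13) therefore give

$$\Big\|\theta^{t+l}-\theta^t+\frac{l}{2\rho_t}\nabla V(\theta^t)\Big\|\le cT\big(r\delta\Lambda+r^2\zeta\big).\tag{15}$$

Here we used $r^3\le r\delta\Lambda$ and $r\log N/N\le r^2\zeta$.

This estimate in turn bounds $\delta$. Maximizing over $l$ and using $\delta\le D+cr/T$ gives

$$\delta\le cTr^2\big(\|\nabla V(\theta^t)\|+\zeta\big)+cTr\Lambda\,\delta+cr/T.$$

For large $c_0$, the middle term is at most $\delta/2$ and can be absorbed on the left. Insert the resulting bound on $\delta$ into (15) with $l=T$, and multiply by $2\rho_t/T$. ∎

Let $\vartheta$ solve $\dot\vartheta=-\nabla V(\vartheta)$ with $\vartheta(0)=\theta^0$. A fixed penalty is called *admissible* if

$$c_0\le\rho\le\frac{N^2}{c_0\log^2N}.$$

**Corollary 1** *Let $K_0$ be a compact set of starting points whose flow lines stay in the interior of $K$ up to time $\tau>0$. On $\mathcal E$, the following hold uniformly over $\theta^0\in K_0$.*

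*(a) For a fixed admissible $\rho$ and all $t\le2\rho\tau$,*

$$\|\theta^t-\vartheta(t/2\rho)\|\le c(\sqrt r\,\Lambda+\zeta).$$

*(b) Let $\rho_t=\rho_0\sigma^t$, as in [1]. Suppose that $N,\rho_0\to\infty$, $\rho_0\log^2N/N^2\to0$ and $2\rho_0(\sigma-1)\to1/\tau$. Then $\lim_{t\to\infty}\theta^t$ exists for large $N$, and it tends to $\vartheta(\tau)$.*

**Proof** (a) Use consecutive windows of length $T=\lceil r^{-1/2}\rceil$. By Theorem 2, their endpoints form an Euler scheme for the flow, with step $T/2\rho\le cr^{3/2}$ and gradient error $c(\sqrt r\Lambda+\zeta)$. Within a window the iterate moves at most $cr^{3/2}$, by (14). The discrete Gronwall inequality gives the bound. The flow lines keep a positive distance from $\partial K$, so by induction the same bound keeps all iterates in $K$.

(b) Fix $B>1$ and take $T=\lceil r_0^{-1/2}\rceil$. While $\rho_t\le B\rho_0$, we have $\sigma^T=1+O(r_0^{3/2})\le1+r_t$, so the argument of (a) applies. The flow time $\sum_t1/(2\rho_t)$ spent in this phase tends to $(1-1/B)\tau$. By (14), all later steps together have length at most

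$$\frac c{\sigma-1}\Big(\frac1{B\rho_0}+\frac{r_0\log N}N\Big)\le\frac cB+o(1).$$

For large $B$ they remain in $K$, again by induction. Now let $B\to\infty$. ∎

In this regime, then, the schedule of [1] stops the flow at a finite time, whether or not the estimate is near an optimum.

### 4.3 Accuracy

Call an interior point $\theta^*$ of $K$ *nondegenerate* if, for some $\alpha>0$ and all $\theta$ near $\theta^*$,

$$\langle\nabla V(\theta),\theta-\theta^*\rangle\ge\alpha\|\theta-\theta^*\|^2.\tag{16}$$

A local minimizer of $V$ with positive definite Hessian is an example.

**Theorem 3** *Let $\theta^*$ be nondegenerate. Let $K_0$ be a compact set of starting points whose flow lines stay in the interior of $K$ and tend to $\theta^*$.*

*(a) On $\mathcal E$, for every fixed admissible $\rho$, every $\theta^0\in K_0$ and all $t\ge c\rho\log\rho$,*

$$\|\theta^t-\theta^*\|\le c(r\Lambda^2+\zeta).$$

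*For $\rho=N^{2/3}\log^2N$, this is $O(N^{-1/3}\log N)$.*

*(b) Suppose also that $h=0$, that $\theta^*$ is the unique maximizer of $p$ on $K$, and that $\rho=N^{2/3}\log^2N$. With probability at least $1-2/N$, for the same $\theta^0$ and $t$, the consensus of $\theta^t$ is within $cN^{1/3}\log^2N$ of the largest consensus of any point of $K$.*

**Proof** (a) Choose a ball of radius $b$ about $\theta^*$, contained in $K$, on which (16) holds. Concentric smaller balls are forward invariant under the flow. By compactness, all flow lines from $K_0$ are within $b/4$ of $\theta^*$ at a common time. By Corollary 1(a), the iterate comes within $b/2$ of $\theta^*$ in at most $c\rho$ steps.

From then on, use windows of length $T=\lfloor\gamma/(r\Lambda)\rfloor$, where $\gamma$ is a small constant. Put $\eta=T/2\rho$, $\beta=r\Lambda^2+\zeta$ and $e_t=\|\theta^t-\theta^*\|$. Since $\nabla V(\theta^*)=0$, we have $\|\nabla V(\theta^t)\|\le ce_t$. So (16) gives, for small $\eta$,

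$$\|\theta^t-\eta\nabla V(\theta^t)-\theta^*\|\le(1-\alpha\eta/2)\,e_t.$$

For small $\gamma$, the error in Theorem 2 is at most $\alpha e_t/4+c\beta$. Hence

$$e_{t+T}\le(1-\alpha\eta/4)\,e_t+c\eta\beta.$$

Within a window the iterate moves at most $cTr^2\le cr$. Since $\beta$ is small for admissible $\rho$, the iterates stay in the ball for all time. After $c\rho\log\rho$ steps, the recursion gives $e_t\le c\beta$.

(b) Let $\hat p(\theta)$ be the observed inlier fraction, and write $e=\|\theta-\theta^*\|$. The indicators of $\theta\in C$ and $\theta^*\in C$ differ only if $|s_C(\theta^*)|\le e$. By (A1), this has probability at most $ce$. Bernstein's inequality gives, with probability at least $1-1/N$,

$$|(\hat p-p)(\theta)-(\hat p-p)(\theta^*)|\le c\Big(\sqrt{\frac{e\log N}N}+\frac{\log N}N\Big)\tag{17}$$

for all $\theta\in\mathcal N$. By (11), moving to the nearest net point changes at most $c\log N$ indicators. So on $\mathcal E$, bound (17) extends to all of $K$.

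By (16), uniqueness and compactness, $e^2/c\le p(\theta^*)-p(\theta)\le ce^2$ on $K$. The lower bound and (17) give

$$\max_K\hat p-\hat p(\theta^*)\le c(\log N/N)^{2/3}.$$

The upper bound, (17) and part (a) give

$$\hat p(\theta^*)-\hat p(\theta^t)\le cN^{-2/3}\log^2N.$$

Add the two inequalities and multiply by $N$. ∎

### 4.4 Convergence

The preceding results do not require ADMM to converge, and typically it does not. For part (a) below we add a lower bound on the density:

- (A3) $\Pr[a/3\le s_C(x)\le a/2]\ge a/M$ for all $x\in K$ and $0<a\le a_0$.

**Theorem 4** *Let the penalty $\rho$ be fixed.*

*(a) Suppose (A3) holds and $\rho$ is admissible. With probability at least $1-1/N$, at every $t\ge1$ with $\theta^t\in K$, at least $Nr/c$ indices satisfy*

$$\|\lambda_i^t-\lambda_i^{t-1}\|=\|\theta_i^t-\theta^t\|\ge r/4.$$

*(b) Suppose $h=0$ and $\theta^0\in K$ is independent of the data. With probability at least $1-cN/\sqrt\rho$, the iteration is stationary from $t=1$ in $\theta^t$ and $\lambda_i^t$, and the consensus set is that of $\theta^0$.*

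**Proof** (a) Apply Chernoff's bound and a union bound. Except with probability $|\mathcal N|e^{-Nr/(8M)}\le1/N$, every $x\in\mathcal N$ has at least $Nr/(2M)$ indices with $r/3\le s_i(x)\le r/2$. The point $\theta_i^t$ always lies either in $C_i$ or at distance at least $r$ from it. For these indices it is therefore at distance at least $r/3$ from $x$. Take $x$ nearest to $\theta^t$.

(b) By (A1), with the stated probability $|s_i(\theta^0)|>2r$ for all $i$. Then $H_{C_i,r}=\{0\}$ within distance $r$ of $\theta^0$, and the consensus set is constant there. Equations (7) and (8) give $z_i^1=\theta^1=\theta^0/(1-\kappa_0^2)$, which lies in that ball. They then give $z_i^t=\theta^t=\theta^1$ for all $t\ge1$. ∎

This does not contradict the convergence statement of [1], whose threshold on $\rho$ may depend on the data. It shows that, for runs that stay in $K$, the threshold must be at least of order $N^2/\log^2N$. For $\rho\gg N^2$, the algorithm no longer refines an independent starting point.

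## 5 Applications

### 5.1 Quasi-convex residuals

Let a measurement consist of coefficients $\xi=(A,b,w,w_0)$ and an observation $y\in\mathbb R^m$. Its prediction and residual are

$$g(\theta)=\frac{A\theta+b}{w^T\theta+w_0},\qquad f(\theta)=\|g(\theta)-y\|.$$

This is the $\ell_2$ transfer error used in [1]. For a fixed tolerance $\varepsilon>0$, the inlier set is the closed convex set

$$C=\{\theta:\ \|A\theta+b-(w^T\theta+w_0)y\|\le\varepsilon(w^T\theta+w_0)\}.$$

**Proposition 1** *Suppose the measurements are independent and identically distributed, and that the following bounds hold almost surely with uniform constants:*

- *the coefficients $\xi$ are bounded;*
- *on $K$, the denominator is positive and bounded away from zero;*
- *on $K$, the Jacobian $J$ of $g$ has $\|J^T\omega\|$ bounded away from zero over unit vectors $\omega$;*
- *the conditional density $q$ of $y$ given $\xi$ is bounded and Lipschitz.*

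*Then Assumption 1 holds. If $q$ is also uniformly bounded below on the spheres $\|y-g(x)\|=\varepsilon$, $x\in K$, then (A3) holds.*

**Proof** Fix $x\in K$ and write $y=g(x)+f(x)\omega$ with $\|\omega\|=1$. Put

$$\gamma=\|J^T\omega\|,\qquad\tilde s=\frac{f(x)-\varepsilon}\gamma,\qquad\tilde n=-\frac{J^T\omega}\gamma=\frac{\nabla f(x)}\gamma.$$

Let $s=s_C(x)$, and suppose $\min\{|s|,|\tilde s|\}\le a$ with $a$ small. Near $K$, the function $f$ is Lipschitz and $C=\{f\le\varepsilon\}$. Hence $|\tilde s|\le ca$. It follows that $f\ge\varepsilon/2$ on a ball of constant radius about $x$, so its second derivatives are bounded there. Taylor's formula gives

$$\frac{f(x+v)-\varepsilon}\gamma=\tilde s+\langle\tilde n,v\rangle+O(\|v\|^2).$$

For $\|v\|\le ca$, the set $C$ thus lies between the half-spaces $\tilde s+\langle\tilde n,v\rangle\le\pm O(a^2)$. If $s>0$, then $G_C(x)$ has length $s$ and points along $\nabla f(P_Cx)$. Therefore

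$$|s-\tilde s|\le ca^2,\qquad\text{and}\qquad\|G_C(x)-\tilde s\tilde n\|\le ca^2\ \text{ if }s>0.\tag{18}$$

In polar coordinates, the density of $(\tilde s,\omega)$ given $\xi$ is, near $\tilde s=0$,

$$\gamma(\varepsilon+\gamma\tilde s)^{m-1}q\big(g(x)+(\varepsilon+\gamma\tilde s)\omega\big)=\gamma\varepsilon^{m-1}q\big(g(x)+\varepsilon\omega\big)+O(|\tilde s|).$$

For $m=1$ the sphere carries counting measure. With (18), this proves (A1), and also (A3) under the extra hypothesis.

The events $0<s\le a$ and $0<\tilde s\le a$ each have probability $O(a)$, and they differ with probability $O(a^2)$. So

$$\mathbb E[G_C(x)\mathbf 1\{0<s\le a\}]=-\frac{a^2}2\,\mathbb E\Big[\varepsilon^{m-1}\int q(g(x)+\varepsilon\omega)\,J^T\omega\,d\omega\Big]+O(a^3).$$

Since $p(x)=\mathbb E\int_{\|v\|\le\varepsilon}q(g(x)+v)\,dv$, the divergence theorem identifies the last expectation as $\nabla p(x)$. The same formula shows that $\nabla p$ is Lipschitz. This proves (A2). ∎

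The Jacobian condition is automatic in affine registration, where $J$ contains an identity block. In homography estimation with the last entry fixed to $1$, it contains that block divided by the denominator.

### 5.2 Linear regression

Let $y=A\theta^*+n$. Suppose the row vector $A$ has norm bounded above and away from zero, and $\mathbb EA^TA\succ0$. Let the noise $n$ be independent of $A$ and be any finite mixture of centred Gaussians, with the wide components modelling outliers. Proposition 1 applies, including (A3).

Here $p(\theta)=\mathbb E\,Q(A(\theta-\theta^*))$, where $Q(v)=\Pr[|n-v|\le\varepsilon]$. A component with standard deviation $\varsigma$ contributes to $Q'(v)$ a negative multiple of $e^{-v^2/2\varsigma^2}\sinh(v\varepsilon/\varsigma^2)$. So $-vQ'(v)\ge v^2/c$ on bounded intervals.

For $h=0$, inequality (16) therefore holds on every ball about $\theta^*$. Both parts of Theorem 3 apply from every start in any fixed such ball, with $K$ a larger concentric ball.

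### 5.3 Regularized estimation

The population version of (2) is $h+1-p$. By Theorem 3, ADMM approaches a nondegenerate minimizer $\theta^*$ of $V$ instead. At that point,

$$\nabla(h+1-p)(\theta^*)=\Big(1-\frac{12}{\pi^2}\Big)\nabla h(\theta^*).$$

Unless $\nabla h(\theta^*)=0$, the point approached is not stationary for the intended population problem. The discrepancy persists as $N$ and $\rho$ grow through the admissible range.

This happens, for example, when a small ridge penalty is added in Section 5.2 and the true parameter is nonzero. The implicit function theorem then gives a nondegenerate minimizer of $V$ near the true parameter, where $\nabla h\ne0$.

The remedy is to run ADMM with $\frac{\pi^2}{12}h$ in place of $h$. The function descended is then $\frac{\pi^2}{12}(h+1-p)$, which has the intended minimizers.

## 6 Conclusions

On regular random data and for admissible penalties, AMES gains inliers through the oscillation of its multipliers. Their cycles average to the continuous loss (1), which counts each outlier with weight $\pi^2/12$. This identifies the trajectory of the algorithm, bounds its accuracy and its consensus, and exposes a correctable bias in regularized problems.

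The constants depend on the dimension and the data distribution, and the accuracy guarantees need a start in the right basin. The statistical results do not cover the small penalties with which the runs in [1] begin. No numerical experiments are reported here.
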